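\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{fullpage}
\begin{document}
\title{A short derivation of the second-order bias\\ in a general class of beta regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the formula of Simas, Barreto-Souza and Rocha (2010) for the second-order bias of the maximum likelihood estimators in beta regression, with general links and nonlinear predictors for both the mean and the precision. Earlier derivations evaluate third-order cumulants of the log-likelihood block by block. Here only the score is calculated, and the only expectations evaluated are those of $\log Y$ and $\log(1-Y)$. They express the mean of the score as a signed sum of digamma terms. Completing a square gives the bias from the Hessian of this mean, and all the coefficients of the formula then come from one outer product. We also correct a misprint in one of these coefficients.
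\end{abstract}

\section{Introduction}

Rates and proportions are often analysed with the beta regression model of Ferrari and Cribari-Neto (2004), in which the mean of the response depends on a linear predictor and the precision is constant. Simas, Barreto-Souza and Rocha (2010), henceforth SBR, gave the precision its own predictor and allowed both predictors to be nonlinear. Their main result writes the ${\cal O}(n^{-1})$ bias of the maximum likelihood estimator (MLE) as the coefficient vector of an explicit weighted linear regression. It extends the work of Ospina et al.\ (2006).

SBR start from the general expression of Cox and Snell (1968), and the difficulty lies in evaluating it. As the mean and precision parameters are not orthogonal, they split it into eight triple sums. They calculate thirteen families of cumulants and cumulant derivatives, and then reduce the sums one at a time. Medeiros et al.\ (2020) follow the same plan for beta prime regression.

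The shortest derivation for beta regression that we know is due to Kosmidis and Firth (2010), for constant precision, and to Gr\"un et al.\ (2012), for variable precision. Both treat linear predictors. They calculate the observed information and the third moments of the sufficient statistics, and from these the expected products of log-likelihood derivatives. The twelve matrix blocks involved are listed by Kenne Pagui et al.\ (2020). Benussi et al.\ (2026) still point to this model as an example of how involved such expressions can be.

There is also a general theory behind formulae of this kind. For normal nonlinear models, Box (1971) and Cook et al.\ (1986) obtain the bias by regressing traces of the Hessians of the means. For curved exponential families, Amari (1982, 1985) expresses it through the mixture connection, and Kosmidis and Firth (2009) give matrix formulae for multivariate generalized nonlinear models. Equation (\ref{compact}) below is a case of this theory, but we prove it directly and use none of these results. Our device of differentiating a function of two parameter values along the diagonal is the one that Eguchi (1983) applies to contrast functions.

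Our goal is to prove the formula of SBR for their whole class of models without evaluating any third-order cumulant. Two observations suffice. First, the Cox--Snell expression is an incomplete square of differential operators applied to the mean of the score. Second, for beta responses that mean consists of three copies of the same term, built from a scalar function. As a result we need neither the observed information nor a division into cases, and nonlinear predictors require no extra argument. What is new is this route to the formula; the estimators are those of SBR.

Section 2 describes the model and finds the mean of the score. Section 3 states and proves the bias formula. Section 4 deals with the fitted means and precisions, Section 5 with special cases, and Section 6 concludes. The Appendix writes out the coefficients and matches them with those of SBR. Comments on their text refer to its arXiv version.

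\section{The model}

A beta variable $Y$ with mean $\mu\in(0,1)$ and precision $\phi>0$ has density
$$\frac{\Gamma(\phi)}{\Gamma(p)\Gamma(q)}\,y^{p-1}(1-y)^{q-1},\qquad 0<y<1,$$
where $p=\mu\phi$ and $q=(1-\mu)\phi$, so that $p+q=\phi$. Let $\psi=(\log\Gamma)'$. Differentiating the beta integral in $p$ and in $q$ gives
\begin{equation}\label{logmeans}
E\log Y=\psi(p)-\psi(\phi),\qquad E\log(1-Y)=\psi(q)-\psi(\phi).
\end{equation}

In the model of SBR, $y_1,\ldots,y_n$ are independent beta variables with
\begin{equation}\label{regr}
g_1(\mu_i)=\eta_{1i}=f_1(x_i^T;\beta),\qquad g_2(\phi_i)=\eta_{2i}=f_2(z_i^T;\theta).
\end{equation}
The covariates $x_i$ and $z_i$ are known, and $\zeta=(\beta^T,\theta^T)^T$, with $\beta\in\mathbb{R}^k$ and $\theta\in\mathbb{R}^h$, is unknown. The links $g_1$ and $g_2$ have nonvanishing derivatives. The matrices $\tilde X=\partial\eta_1/\partial\beta$ and $\tilde Z=\partial\eta_2/\partial\theta$ have full column rank, and hence so does
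$$P=\begin{pmatrix}\tilde X&0\\0&\tilde Z\end{pmatrix}.$$
We take the links and predictors to be three times differentiable, as is implicit in the use of third log-likelihood derivatives by SBR.

We write $\nabla$ for the gradient in $\zeta$. Thus $\nabla\eta_{1i}^T$ and $\nabla\eta_{2i}^T$ are rows $i$ and $n+i$ of $P$. If $H$ is a function of $(\eta_{1i},\eta_{2i})$, its partial derivatives in these two variables are written $H_1$, $H_2$, $H_{11}$ and so on, and
\begin{equation}\label{chain1}
\nabla H=H_1\nabla\eta_{1i}+H_2\nabla\eta_{2i}.
\end{equation}

The three gamma functions in the density will be handled together. Let $\alpha$ stand for any one of the functions $p_i$, $q_i$, $\phi_i$, and put $\tau=\psi(\alpha)$. For an expression $H$ involving $\alpha$, define the signed sum
$$\langle H\rangle_i=H|_{\alpha=p_i}+H|_{\alpha=q_i}-H|_{\alpha=\phi_i}.$$
The gradient of the log-likelihood $\ell$ is then
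\begin{equation}\label{score}
U(\zeta)=\sum_{i=1}^n\big\{\log y_i\,\nabla p_i+\log(1-y_i)\,\nabla q_i-\langle\tau\nabla\alpha\rangle_i\big\}.
\end{equation}
Suppose that the data are generated at a second parameter value $\bar\zeta$. By (\ref{logmeans}) and $\nabla p_i+\nabla q_i=\nabla\phi_i$, the mean of the score is
\begin{equation}\label{mean}
m(\zeta,\bar\zeta)=E_{\bar\zeta}\,U(\zeta)=\sum_{i=1}^n\big\langle\{\tau(\bar\zeta)-\tau(\zeta)\}\,\nabla\alpha(\zeta)\big\rangle_i .
\end{equation}
Derivatives in $\zeta$ commute with this expectation, because (\ref{score}) is an affine function of the variables $\log y_i$ and $\log(1-y_i)$ with nonrandom coefficients.

In particular, Fisher's information $K$ equals $-\partial m/\partial\zeta^T$ at $\bar\zeta=\zeta$. The factor in braces in (\ref{mean}) vanishes there, so (\ref{chain1}) gives
\begin{equation}\label{info}
K=\sum_{i=1}^n\langle\nabla\alpha\,\nabla\tau^T\rangle_i=P^TWP,\qquad
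W_i=\left\langle\binom{\alpha_1}{\alpha_2}(\tau_1,\ \tau_2)\right\rangle_i .
\end{equation}
Here $W$ is the $2n\times2n$ matrix with the block $W_i$ in rows and columns $i$ and $n+i$, and zeros elsewhere. The block $W_i$ is the information in $y_i$ about $(\eta_{1i},\eta_{2i})$. It is positive definite, since $1$, $\log y$ and $\log(1-y)$ are linearly independent and the map $(\eta_{1i},\eta_{2i})\mapsto(p_i,q_i)$ has Jacobian $\phi_i/\{g_1'(\mu_i)g_2'(\phi_i)\}\neq0$. Hence $W$ and $K$ are invertible.

\section{Bias correction of the MLEs of $\beta$ and $\theta$}

Let $r,s,u$ run over all $k+h$ coordinates of $\zeta$, and let $K^{su}$ be the entries of $K^{-1}$. With $\partial_s=\partial/\partial\zeta_s$, put
$$\kappa_{rs}=E(\partial_r\partial_s\ell),\qquad\kappa_{rsu}=E(\partial_r\partial_s\partial_u\ell),\qquad\kappa_{rs}^{(u)}=\partial_u\kappa_{rs}.$$
By Cox and Snell (1968), in the form given by Cordeiro and Klein (1994), the ${\cal O}(n^{-1})$ term in the bias of the MLE in a regular model is the vector $B(\hat\zeta)$ determined by
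\begin{equation}\label{coxsnell}
\{KB(\hat\zeta)\}_r=\sum_{s,u}K^{su}\Big\{\kappa_{rs}^{(u)}-\frac12\kappa_{rsu}\Big\}.
\end{equation}
This is also the starting point of SBR, and it is the only result on bias that our proof quotes. The evaluation below is exact for each $n$.

To state the result, partition $K^{-1}$ into blocks $K^{\beta\beta}$, $K^{\beta\theta}$, $K^{\theta\beta}$ and $K^{\theta\theta}$. Let the $n$-vectors $P_{\beta\beta}$, $P_{\beta\theta}$ and $P_{\theta\theta}$ be the diagonals of $\tilde XK^{\beta\beta}\tilde X^T$, $\tilde XK^{\beta\theta}\tilde Z^T$ and $\tilde ZK^{\theta\theta}\tilde Z^T$. Let $F$ and $G$ have entries
$$F_i={\rm tr}\Big(K^{\beta\beta}\frac{\partial^2\eta_{1i}}{\partial\beta\,\partial\beta^T}\Big),\qquad
G_i={\rm tr}\Big(K^{\theta\theta}\frac{\partial^2\eta_{2i}}{\partial\theta\,\partial\theta^T}\Big).$$
With the diagonal matrices $M_1,\ldots,M_6$ and $N_1,N_2,N_3$ displayed in (\ref{MN}) in the Appendix, set
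$$\omega_1=\begin{pmatrix}M_1P_{\beta\beta}+(M_2+M_3)P_{\beta\theta}+M_5P_{\theta\theta}\\
M_2P_{\beta\beta}+(M_4+M_5)P_{\beta\theta}+M_6P_{\theta\theta}\end{pmatrix},\qquad
\omega_2=\begin{pmatrix}N_2G-N_1F\\N_2F-N_3G\end{pmatrix},$$
and $\xi_j=W^{-1}\omega_j$ for $j=1,2$. The theorem of SBR is that, \emph{in every model of the form (\ref{regr}),}
\begin{equation}\label{main}
B(\hat\zeta)=K^{-1}P^T(\omega_1+\omega_2)=(P^TWP)^{-1}P^TW(\xi_1+\xi_2).
\end{equation}
The first $k$ components are the bias of $\hat\beta$, and the last $h$ are the bias of $\hat\theta$.

We prove (\ref{main}) by first completing a square. Write $\bar\partial_s=\partial/\partial\bar\zeta_s$, so that $\partial_s+\bar\partial_s$ is differentiation along the diagonal $\bar\zeta=\zeta$. On the diagonal, the definition of the $r$th component $m_r$ of $m$ gives $\kappa_{rs}=\partial_sm_r$ and $\kappa_{rsu}=\partial_s\partial_um_r$, and therefore $\kappa_{rs}^{(u)}=(\partial_u+\bar\partial_u)\partial_sm_r$. Since $m_r(\zeta,\zeta)=0$ for all $\zeta$, we have there
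\begin{equation}\label{square}
0=(\partial_s+\bar\partial_s)(\partial_u+\bar\partial_u)m_r
=\kappa_{rs}^{(u)}+\kappa_{ru}^{(s)}-\kappa_{rsu}+\bar\partial_s\bar\partial_um_r .
\end{equation}
Multiply by the symmetric factor $\frac12K^{su}$ and sum over $s$ and $u$. The first three terms give the right side of (\ref{coxsnell}). The last is read off from (\ref{mean}), where $\bar\zeta$ occurs only in $\tau(\bar\zeta)$. With $\Delta=\sum_{s,u}K^{su}\partial_s\partial_u$, we obtain
\begin{equation}\label{compact}
KB(\hat\zeta)=-\frac12\sum_{i=1}^n\langle(\Delta\tau)\,\nabla\alpha\rangle_i .
\end{equation}

This is already a closed formula for the bias, and (\ref{main}) is its expansion by the chain rule. Indeed, differentiating (\ref{chain1}) and taking the trace against $K^{-1}$ gives
\begin{equation}\label{chain2}
\Delta H=(H_{11},\ 2H_{12},\ H_{22},\ H_1,\ H_2)\,v_i,\qquad
v_i=(P_{\beta\beta,i},\ P_{\beta\theta,i},\ P_{\theta\theta,i},\ F_i,\ G_i)^T .
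\end{equation}
Apply (\ref{chain1}) to $\alpha$ and (\ref{chain2}) to $\tau$. Then (\ref{compact}) becomes $KB(\hat\zeta)=P^T\omega$, where entries $i$ and $n+i$ of $\omega$ are obtained by multiplying $v_i$ by the matrix
\begin{equation}\label{outer}
-\frac12\left\langle\binom{\alpha_1}{\alpha_2}(\tau_{11},\ 2\tau_{12},\ \tau_{22},\ \tau_1,\ \tau_2)\right\rangle_i
=\begin{pmatrix}M_1&M_2+M_3&M_5&-N_1&N_2\\M_2&M_4+M_5&M_6&N_2&-N_3\end{pmatrix}_i .
\end{equation}
The subscript on the right selects $i$th diagonal entries, and the product on the left is multiplied out in the table in the Appendix. Thus $\omega=\omega_1+\omega_2$, and (\ref{main}) follows from (\ref{info}).\hfill$\Box$

\medskip
Identity (\ref{square}) is a form of the third Bartlett identity. Differentiating the density under the integral sign would turn $\bar\partial_s\bar\partial_um_r$ into $E\{\partial_r\ell\,(\partial_s\partial_u\ell+\partial_s\ell\,\partial_u\ell)\}$, which is the quantity used by Firth (1993) and evaluated by Gr\"un et al.\ (2012). The saving comes from taking the expectation first, while the integrand is still linear in the sufficient statistics.

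The last two columns of (\ref{outer}) are $-\frac12W_i$, by (\ref{info}). The part of the response in (\ref{main}) that is due to nonlinearity is therefore simply
$$\xi_2=-\frac12\binom{F}{G},$$
as in normal nonlinear regression.

The corrected estimator is $\hat\zeta-\hat B(\hat\zeta)$, where $\hat B$ is (\ref{main}) evaluated at the MLE. The adjusted score of Firth (1993) is $U-KB=U-P^T(\omega_1+\omega_2)$. SBR print this adjustment with the opposite sign, which does not affect (\ref{main}). For errors in the early literature on bias reduction in beta regression, see Kosmidis and Firth (2010).

\section{Bias correction of the MLEs of $\mu$ and $\phi$}

For a smooth function $H$, the second-order delta method gives $\nabla H^TB(\hat\zeta)+\frac12\Delta H$ as the ${\cal O}(n^{-1})$ bias of $H(\hat\zeta)$. Let dots denote derivatives of $\mu_i$ in $\eta_{1i}$ and of $\phi_i$ in $\eta_{2i}$. Put $T_1={\rm diag}(\dot\mu_i)$, $S_1={\rm diag}(\ddot\mu_i)$, $T_2={\rm diag}(\dot\phi_i)$ and $S_2={\rm diag}(\ddot\phi_i)$. Taking $H=\mu_i$ and $H=\phi_i$ in (\ref{chain1}) and (\ref{chain2}), we get
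$$B(\hat\mu)=T_1\Big\{\tilde XB(\hat\beta)+\frac12F\Big\}+\frac12S_1P_{\beta\beta},\qquad
B(\hat\phi)=T_2\Big\{\tilde ZB(\hat\theta)+\frac12G\Big\}+\frac12S_2P_{\theta\theta}.$$
These are equations (14) and (15) of SBR.

\section{Some special cases}

\subsection{Linear predictors and constant precision}

A linear mean predictor has $F=0$, and a linear precision predictor has $G=0$. When both are linear, $\xi_2=0$ and only the first three columns of (\ref{outer}) are needed. This is the model of Gr\"un et al.\ (2012). Constant precision corresponds to $\tilde Z=(1,\ldots,1)^T$, $\dot\phi_i=1$, $\ddot\phi_i=0$ and $G=0$. Together with a linear mean predictor, it gives the model of Ospina et al.\ (2006).

\subsection{Other parameterizations}

The proof of (\ref{compact}) does not use the structure (\ref{regr}). It holds whenever $p_i$ and $q_i$ are three times differentiable functions of $\zeta$ and $K$ is invertible. For instance, if $Y$ is beta prime with mean $\lambda$ and precision $\rho$, then $Y/(1+Y)$ is beta with $p=\lambda(1+\rho)$ and $q=\rho+2$. So (\ref{compact}) also gives the bias in the model of Medeiros et al.\ (2020).

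\section{Conclusions}

We proved the bias formula of SBR, for general links and two nonlinear predictors, from the mean of the score (\ref{mean}), the identity (\ref{square}) and the chain rule. The thirteen families of cumulants and eight triple sums of the original proof are replaced by the first and second derivatives of the single function $\psi(\alpha)$ of two variables. The same derivatives give the information matrix, and the same chain rule gives the biases of the fitted means and precisions.

\section*{Appendix}

Here we write out both sides of (\ref{outer}). We fix an observation and drop the index $i$. The three choices $\alpha=p,q,\phi$ have the common form $\alpha=w\phi$, with $w=\mu,\,1-\mu,\,1$ and $\sigma=dw/d\mu=1,-1,0$, respectively. Hence
$$\alpha_1=\sigma\phi\dot\mu,\qquad\alpha_2=w\dot\phi.$$
Write $\psi'$ and $\psi''$ for $\psi'(\alpha)$ and $\psi''(\alpha)$. The constants $a,b,c,d,e$ of SBR, and two combinations of them that we call $A$ and $C$, are signed sums:
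\begin{align*}
a&=\psi'(p)+\psi'(q)&&=\langle\sigma^2\psi'\rangle,\\
A&=\mu a-\psi'(q)&&=\langle\sigma w\psi'\rangle,\\
b&=\mu^2\psi'(p)+(1-\mu)^2\psi'(q)-\psi'(\phi)&&=\langle w^2\psi'\rangle,\\
c&=\psi''(q)-\psi''(p)&&=-\langle\sigma^3\psi''\rangle,\\
C&=\mu c-\psi''(q)&&=-\langle\sigma^2w\psi''\rangle,\\
d&=(1-\mu)^2\psi''(q)-\mu^2\psi''(p)&&=-\langle\sigma w^2\psi''\rangle,\\
e&=\psi''(\phi)-\mu^3\psi''(p)-(1-\mu)^3\psi''(q)&&=-\langle w^3\psi''\rangle.
\end{align*}
In this notation the diagonal entries of their matrices are given by
\begin{equation}\label{MN}
\begin{aligned}
2M_1&=c\phi^3\dot\mu^3-a\phi^2\dot\mu\ddot\mu,&\qquad
2M_4&=(d\phi-2A)\dot\mu\dot\phi^2+A\phi\dot\mu\ddot\phi,\\
2M_2&=C\phi^2\dot\mu^2\dot\phi-A\phi\ddot\mu\dot\phi,&
2M_5&=d\phi\dot\mu\dot\phi^2-A\phi\dot\mu\ddot\phi,\\
2M_3&=(C\phi-2a)\phi\dot\mu^2\dot\phi+A\phi\ddot\mu\dot\phi,&
2M_6&=e\dot\phi^3-b\dot\phi\ddot\phi,\\
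2N_1&=a\phi^2\dot\mu^2,\qquad 2N_2=-A\phi\dot\mu\dot\phi,&
2N_3&=b\dot\phi^2 .
\end{aligned}
\end{equation}

The first column of the table below lists the derivatives of $\tau=\psi(w\phi)$. The other two come from multiplying by $-\alpha_1$ or $-\alpha_2$ and replacing each signed sum by its name.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
$H$&$-\langle\alpha_1H\rangle$&$-\langle\alpha_2H\rangle$\\
\hline
$\tau_{11}=\sigma^2\psi''\phi^2\dot\mu^2+\sigma\psi'\phi\ddot\mu$&
$c\phi^3\dot\mu^3-a\phi^2\dot\mu\ddot\mu$&$C\phi^2\dot\mu^2\dot\phi-A\phi\ddot\mu\dot\phi$\\
$\tau_{12}=\sigma w\psi''\phi\dot\mu\dot\phi+\sigma\psi'\dot\mu\dot\phi$&
$(C\phi-a)\phi\dot\mu^2\dot\phi$&$(d\phi-A)\dot\mu\dot\phi^2$\\
$\tau_{22}=w^2\psi''\dot\phi^2+w\psi'\ddot\phi$&
$d\phi\dot\mu\dot\phi^2-A\phi\dot\mu\ddot\phi$&$e\dot\phi^3-b\dot\phi\ddot\phi$\\
$\tau_1=\sigma\psi'\phi\dot\mu$&$-a\phi^2\dot\mu^2$&$-A\phi\dot\mu\dot\phi$\\
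$\tau_2=w\psi'\dot\phi$&$-A\phi\dot\mu\dot\phi$&$-b\dot\phi^2$\\
\hline
\end{tabular}
\end{center}
By (\ref{MN}), the five rows are
$$(2M_1,\,2M_2),\quad(M_2+M_3,\,M_4+M_5),\quad(2M_5,\,2M_6),\quad(-2N_1,\,2N_2),\quad(2N_2,\,-2N_3),$$
which is (\ref{outer}). The last two rows also show that $W$ in (\ref{info}) is the weight matrix of SBR.

In (\ref{MN}) we have corrected one misprint. SBR print the second term of $M_2$ as $-A\phi\ddot\mu\dot\phi$ instead of $-\frac12A\phi\ddot\mu\dot\phi$. Their own cumulants give the latter: the term has coefficient one in both their $\kappa_{rS}^{(u)}$ and their $\kappa_{rsU}$, so its coefficient in (\ref{coxsnell}) is $1-\frac12$. The corrected value also agrees with the blocks listed by Kenne Pagui et al.\ (2020).

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S. (1982). Differential geometry of curved exponential families---curvatures and information loss. \emph{Ann. Statist.} 10, 357--385.

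Amari, S. (1985). \emph{Differential-Geometrical Methods in Statistics}. Springer, New York.

Benussi, D., Kosmidis, I., Salvan, A. and Sartori, N. (2026). Focused median bias reduction. arXiv:2606.28597.

Box, M. J. (1971). Bias in nonlinear estimation. \emph{J. Roy. Statist. Soc. B} 33, 171--201.

Cook, R. D., Tsai, C.-L. and Wei, B. C. (1986). Bias in nonlinear regression. \emph{Biometrika} 73, 615--623.

Cordeiro, G. M. and Klein, R. (1994). Bias correction in ARMA models. \emph{Statist. Probab. Lett.} 19, 169--176.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. \emph{J. Roy. Statist. Soc. B} 30, 248--275.

Eguchi, S. (1983). Second order efficiency of minimum contrast estimators in a curved exponential family. \emph{Ann. Statist.} 11, 793--803.

Ferrari, S. L. P. and Cribari-Neto, F. (2004). Beta regression for modelling rates and proportions. \emph{J. Appl. Statist.} 31, 799--815.

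Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80, 27--38.

Gr\"un, B., Kosmidis, I. and Zeileis, A. (2012). Extended beta regression in R: shaken, stirred, mixed, and partitioned. \emph{J. Statist. Software} 48(11).

Kenne Pagui, E. C., Salvan, A. and Sartori, N. (2020). Efficient implementation of median bias reduction with applications to general regression models. arXiv:2004.08630.

Kosmidis, I. and Firth, D. (2009). Bias reduction in exponential family nonlinear models. \emph{Biometrika} 96, 793--804.

Kosmidis, I. and Firth, D. (2010). A generic algorithm for reducing bias in parametric estimation. \emph{Electron. J. Statist.} 4, 1097--1112.

Medeiros, F. M. C., Ara\'ujo, M. C. and Bourguignon, M. (2020). Improved estimators in beta prime regression models. arXiv:2008.11750.

Ospina, R., Cribari-Neto, F. and Vasconcellos, K. L. P. (2006). Improved point and interval estimation for a beta regression model. \emph{Comput. Statist. Data Anal.} 51, 960--981.

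Simas, A. B., Barreto-Souza, W. and Rocha, A. V. (2010). Improved estimators for a general class of beta regression models. \emph{Comput. Statist. Data Anal.} 54, 348--366. arXiv:0809.1878.

\endgroup
\end{document}
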